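# Does the Plug-in Solver Need Anchor States?

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in approach to reinforcement learning estimates a transition model and passes it to a planner. For a linear transition model with $K$ anchor states and effective horizon $H=1/(1-\gamma)$, Cui and Yang showed that it finds an $\epsilon$-optimal policy from $\widetilde O(KH^3/\epsilon^2)$ samples when $\epsilon\le\sqrt H$. We remove both the anchor-state assumption and the restriction on $\epsilon$. Suppose every feature vector is a signed combination of $K$ representative ones, with coefficients of $\ell_1$ norm at most $L$. Anchor states are the case $L=1$. For $L>1$ the estimated model can have negative entries, and its Bellman operator need not be monotone or contractive. We prove that with

$$\widetilde O\Big(K\,\frac{H^3+(L^2-1)H^4}{\epsilon^2}\Big)$$

samples, for any $\epsilon\in(0,H]$, the empirical Bellman equation has a solution and every solution yields an $\epsilon$-optimal policy. For this sampling scheme the leading term of our bound is sharp up to a universal constant. When $K\ge1+(L^2-1)H$, no algorithm improves the rate by more than logarithmic factors, even with adaptive queries.

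## 1 Introduction

In reinforcement learning (RL), an agent has to act well in an environment that it knows only through samples. Samples are often the scarce resource. Model-based methods try to save them by fitting a model once and reusing it throughout planning. The price of this reuse is that the planner can exploit the errors of the model.

The danger grows with function approximation. In feature-based RL, the transition law of each state-action pair is a linear function of a known feature vector. One samples a few representative pairs and extends the estimates linearly to all others. Existing optimal guarantees for this method assume *anchor states*, meaning that the extension uses only convex combinations. This is a strong requirement. If the number of anchors equals the rank of the features, it forces the convex hull of the features to be a simplex. We therefore ask:

*Is planning in the estimated model still sample-optimal when the model has to extrapolate?*

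We study the question with a generative model and the *plug-in solver approach*, in which the planner is a black box. Write $H=1/(1-\gamma)$. The main theorem of Cui and Yang (2020) states that, with $K$ anchors, $\widetilde O(KH^3/\epsilon^2)$ samples suffice for $\epsilon\le\sqrt H$. They also show that an arbitrarily small violation of the assumption can produce negative estimated probabilities. For that case they obtain $\widetilde O(KL^2\,\mathrm{poly}(H)/\epsilon^2)$ for value iteration, where $L$ bounds the $\ell_1$ norm of the extension coefficients. They leave other solvers, and the full range of $\epsilon$, open.

In this paper we keep their empirical model unchanged and prove a guarantee for every $L\ge1$, every $\epsilon\in(0,H]$, and every solver of the empirical Bellman equation. The governing quantity is

$$\kappa=H+(L^2-1)H^2 .$$

Apart from a term independent of $\epsilon$, each representative pair needs $O(\kappa H^2\epsilon^{-2}\log(2K/\delta))$ samples. At $L=1$ this implies the main theorem of Cui and Yang. We also prove matching lower bounds. Thus the anchor rate persists up to $L=1+O(1/H)$, and for large $K$ it is unattainable beyond that point.

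For example, let $K$ equal the feature dimension. At $L=1+1/H$ we gain a factor $\min\{K,H\}$ over every applicable earlier bound in Table 1. At $L=1+H^{-1/2}$ and $K\ge\sqrt H$, the minimax rate is $KH^{7/2}/\epsilon^2$ up to logarithms.

The main difficulty is that a non-contractive operator may have fixed points that overfit the data. We exclude them with a *leave-many-out* argument, in which the set of pairs to leave out is determined by the fixed point itself.

**Table 1.** Samples for an $\epsilon$-optimal policy, with logarithms omitted. Here $d$ is the feature dimension.

| Algorithm | Sample complexity | $\epsilon$-range | Problem type |
|---|---|---|---|
| Parametric Q-learning (Yang and Wang, 2019) | $KH^3/\epsilon^2$ | $(0,1)$ | $L=1$ |
| Plug-in (Cui and Yang, 2020; Wang et al., 2021) | $KH^3/\epsilon^2$ | $(0,\sqrt H]$ | $L=1$ |
| Empirical value iteration (Cui and Yang, 2020) | $KL^2\mathrm{poly}(H)/\epsilon^2$ | $(0,H)$ | any $L$ |
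| Two-sided Q-learning (Jia et al., 2019) | $KL^2H^4/\epsilon^2$ | $(0,1)$ | any $L$ |
| Least squares on an optimal design (Taupin et al., 2022) | $d^2H^4/\epsilon^2$ | $(0,H]$ | linear MDP |
| Variance-weighted regression (Kitamura et al., 2023) | $d^2H^3/\epsilon^2$ | $(0,1/H]$ | linear MDP |
| **Plug-in (Theorem 1)** | $K(H^3+(L^2-1)H^4)/\epsilon^2$ | $(0,H]$ | any $L$ |
| **Lower bound, all algorithms (Theorem 3)** | $KH^3\min\{K,1+(L^2-1)H\}/\epsilon^2$ | $(0,H/256]$ | any $L$ |

## 2 Related Work

**Generative Model.** For tabular MDPs, Azar et al. (2013) obtained the $H^3$ rate through the total variance technique, and Sidford et al. (2018) obtained it for policies by variance reduction. Agarwal et al. (2020) proved that the plug-in policy is optimal for $\epsilon\le\sqrt H$ with a leave-one-out construction. Li et al. (2020) reached the full range by perturbing rewards, and Zurek and Chen (2024) removed the perturbation. Zurek and Chen (2026) then determined the nonadaptive tabular complexity up to constants. We do not improve their tabular result. These plug-in analyses all rely on the empirical model being an MDP, which fails in our setting.

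**Function approximation RL.** Yang and Wang (2019) established the rate $KH^3/\epsilon^2$ under anchor states. The plug-in version is due to Cui and Yang (2020), the work closest to ours, and independently to Wang et al. (2021). Jia et al. (2019) allow signed coefficients, also in turn-based games, and draw fresh samples at each iteration. Their conditioning parameter is an upper bound on our $L$. The threshold $L=1+O(1/H)$ appears in Zanette et al. (2019) as a condition that limits error amplification in approximate value iteration. Models with negative entries were studied as pseudo-MDPs by Yao et al. (2014). Taupin et al. (2022) plan in a least-squares model and obtain a bound quadratic in $d$. Kitamura et al. (2023) use an adaptive design to match the $d^2H^3/\epsilon^2$ lower bound of Weisz et al. (2022). For $K=d$ and small $\epsilon$, their rate is the better one when $1+(L^2-1)H>K$, and ours is the better one otherwise.

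**Origins of the techniques.** Our auxiliary MDP extends the one-column reward shift of Cui and Yang (2020). Lemma 2 extends a variance inequality of Yang and Wang (2019) to signed coefficients, and Lemma 3 is a form of the total variance technique. Union bounds over short transcripts are familiar from adaptive data analysis (Dwork et al., 2015). The hard instances build on the two-state constructions of Azar et al. (2013) and Weisz et al. (2022). The new ingredient of the upper bound is the control of all empirical fixed points in Lemmas 5–7.

## 3 Preliminaries

**Discounted Markov Decision Process.** An MDP is a tuple $M=(\mathcal S,\mathcal A,P,r,\gamma)$. The sets $\mathcal S$ and $\mathcal A$ are finite, and their sizes enter none of our sample bounds. The reward $r(s,a)\in[0,1]$ is known, $\gamma\in(0,1)$, and $P(s,a)$ is the row vector of next-state probabilities. A policy $\pi:\mathcal S\to\mathcal A$ has value functions $V^\pi,Q^\pi$, and the optimal ones are $V^*,Q^*$. The policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$ at every state. Throughout, $\|\cdot\|$ is the supremum norm and $[K]=\{1,\dots,K\}$.

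**Feature-based Linear Transition Model.** The learner knows a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, and $P(s'|s,a)=\phi(s,a)^\top\psi(s')$ for an unknown $\psi$.

**Generative Model Oracle.** A query $(s,a)$ returns an independent sample from $P(s,a)$.

## 4 Empirical Model Construction

The model is built from $K$ representative pairs.

**Assumption 1** (Representative pairs). There are known pairs $\mathcal K=\{(s_k,a_k):k\in[K]\}$ and coefficients $\lambda_k(s,a)$ such that, for all $(s,a)$,

$$\phi(s,a)=\sum_k\lambda_k(s,a)\phi(s_k,a_k),\qquad \sum_k|\lambda_k(s,a)|\le L .$$

Every feature map satisfies this for some $K$ and $L$. If the features have rank $d$, a basis of maximal volume gives $K=d$ and $L\le d$ by Cramer's rule.

Let $\Lambda$ be the matrix with rows $\lambda(s,a)$, and let $P_{\mathcal K}$ have rows $P_k=P(s_k,a_k)$. Then $P=\Lambda P_{\mathcal K}$. Summing over next states gives $\sum_k\lambda_k(s,a)=1$. Hence $L\ge1$, and $L=1$ is exactly the anchor-state assumption.

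Let $\widehat P_k$ be the empirical distribution of $N$ samples from $P_k$, and set $\widehat P=\Lambda\widehat P_{\mathcal K}$. For $L>1$, no sample size independent of $|\mathcal S|$ ensures that this matrix is close to stochastic. Indeed, if the $P_k$ are spread over very many states, the samples are typically all distinct. Row $(s,a)$ of $\widehat P$ then has $\ell_1$ norm $\sum_k|\lambda_k(s,a)|$.

Such a model need not have an optimal policy, but it has a Bellman equation, $\widehat Q=r+\gamma\widehat P\max_a\widehat Q$. For $w\in\mathbb R^K$ put

$$\widehat Q_w=r+\gamma\Lambda w,\qquad \widehat V_w(s)=\max_a\widehat Q_w(s,a).$$

The solutions of the Bellman equation are precisely the $\widehat Q_w$ with $w=\widehat P_{\mathcal K}\widehat V_w$.

**Definition 1** (Solver output). A vector $w$ is a *$\zeta$-solution* if $\|w-\widehat P_{\mathcal K}\widehat V_w\|\le\zeta$, and an *exact solution* if this norm is zero. A policy $\widehat\pi$ is *$\epsilon_{\rm PS}$-greedy* for $w$ if $\widehat Q_w(s,\widehat\pi(s))\ge\widehat V_w(s)-\epsilon_{\rm PS}$ for all $s$.

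For $L=1$ this covers all the solvers allowed by Cui and Yang. If $\widehat\pi$ is $\epsilon_{\rm PS}$-optimal in the empirical MDP, then $\widehat Q^*(s,\widehat\pi(s))\ge\widehat V^{\widehat\pi}(s)\ge\widehat V^*(s)-\epsilon_{\rm PS}$. So $\widehat\pi$ is $\epsilon_{\rm PS}$-greedy for the exact solution $w=\widehat P_{\mathcal K}\widehat V^*$.

**Algorithm 1** (Plug-in approach).

1. Draw $N$ samples from each pair in $\mathcal K$.
2. Form $\widehat M=(\mathcal S,\mathcal A,\Lambda\widehat P_{\mathcal K},r,\gamma)$.
3. Obtain from any solver a policy $\widehat\pi$ that is $\epsilon_{\rm PS}$-greedy for some $\zeta$-solution, and return it.

## 5 Plug-in Solver Approach for Linear Transition Models

We first give the guarantee for an arbitrary solver. We then show that value iteration is such a solver.

### 5.1 Arbitrary Solvers

For a target accuracy $\epsilon$, set

$$\ell=\lceil\log_4(64LH)\rceil,\qquad J=(\lfloor\log_2K\rfloor+1)\,\ell,\qquad \zeta=\frac{4^{-J}\epsilon}{64LH}.\tag{1}$$

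This tolerance corresponds to $O(\log(2K)\log(2LH)+\log(H/\epsilon))$ bits of precision. Whether a given $w$ meets it can be checked from the samples.

**Theorem 1** (Sample complexity without anchor states). *There is a universal constant $C$ with the following property. Let Assumption 1 hold, and let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and*

$$N\ge C\,\big(H+(L^2-1)H^2\big)\Big(\frac{H^2}{\epsilon^2}+\log^2(2LH)\Big)\log\frac{2K}{\delta}.\tag{2}$$

*With probability at least $1-\delta$, both of the following hold.*

1. *The empirical Bellman equation has an exact solution.*
2. *For every $\zeta$-solution $w$, every $\epsilon_{\rm PS}\ge0$ and every policy $\widehat\pi$ that is $\epsilon_{\rm PS}$-greedy for $w$,*

$$\|\widehat V_w-V^*\|\le\frac\epsilon2,\qquad V^{\widehat\pi}\ge V^*-\epsilon-\tfrac32H\epsilon_{\rm PS},\qquad Q^{\widehat\pi}\ge Q^*-\epsilon-\tfrac32H\epsilon_{\rm PS}.$$

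For $L=1$ and $\epsilon\le\sqrt H$ we have $\log^2(2H)\le2H^2/\epsilon^2$. Condition (2) then follows from $N\ge3CH^3\epsilon^{-2}\log(2K/\delta)$. This recovers Theorem 1 of Cui and Yang (2020), with $H$ removed from the logarithm.

The proof views each empirical solution as the optimal value of a true MDP with shifted rewards.

**Definition 2** (Auxiliary MDP). For $u\in\mathbb R^K$, let $M_u=(\mathcal S,\mathcal A,P,r+\gamma\Lambda u,\gamma)$. Its optimal value functions are $V_u,Q_u$, and its action gap is $g_u(s,a)=V_u(s)-Q_u(s,a)\ge0$.

This family does not depend on the data, and $V_0=V^*$. Let $E=\widehat P_{\mathcal K}-P_{\mathcal K}$. The empirical Bellman equation becomes $u=EV_u$, and the rows of $E$ are independent. For a fixed pair of arguments, the map $u\mapsto EV_u$ contracts with high probability. Making this uniform by covering $\mathbb R^K$ would cost a factor $K$. Leaving out one row does not immediately help, because the remaining equations might have many solutions.

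Instead we take an arbitrary solution $u$ and approach it by iterating the map from $0$. Whenever a coordinate behaves atypically, we overwrite it with the corresponding coordinate of $u$. The corrected iteration converges to $u$ geometrically. Let $B$ be the set of overwritten coordinates. The trajectory is determined by the samples *outside* $B$, together with polylogarithmically many bits for each element of $B$. If we stop when $B$ has failed to double, the trajectory exhibits a large deviation for at least half of the rows *inside* $B$. Such an event is unlikely enough to survive a union bound over all descriptions. Hence the first step needs no correction, and this forces $V_u$ to be close to $V^*$. Appendix A gives the proof.

### 5.2 Value Iteration Solver

When $\gamma L<1$, the empirical operator is a contraction and value iteration always converges. The next result covers all $L$. Let

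$$\xi=\frac{\zeta}{256LH},\qquad T=\lceil H\rceil\,\lceil\log_{4/3}(2/\zeta)\rceil .$$

Start from $w^0=0$. Let $w^{t+1}$ be $\widehat P_{\mathcal K}\widehat V_{w^t}$ with each coordinate rounded down to a multiple of $\xi$. All iterations use the same samples.

**Theorem 2** (Value iteration solver). *In the setting of Theorem 1, suppose also that $N\ge C\kappa H\log^2(1/\zeta)$. Then $w^T$ is a $\zeta$-solution with probability at least $1-\delta$. Hence its greedy policy is $\epsilon$-optimal with probability at least $1-2\delta$.*

For $\epsilon\le\sqrt H$, the additional condition changes (2) only by logarithmic factors. An iteration evaluates $\widehat V_w$ only at the sampled states. Given the coefficients, it takes $O(K^2N|\mathcal A|)$ arithmetic operations. The proof is in Appendix B.

## 6 Lower Bounds

The term $(L^2-1)H^4$ is a property of the learning problem, as the following theorem shows.

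**Theorem 3** (Lower bounds). *There is a universal $c>0$ with the following property. Let $K\ge4$, $L\ge1$, $\gamma\ge1/2$ and $0<\epsilon\le H/256$. For each statement below there are rewards and $K$-dimensional features satisfying Assumption 1 for which it holds. Success means returning an $\epsilon$-optimal policy, and the stated probability is required under every linear transition model with these features.*

1. *An algorithm that makes at most $n$ adaptive queries at arbitrary pairs, and succeeds with probability at least $3/4$, has*
$$n\ge c\,K\min\{\kappa,KH\}\,\frac{H^2}{\epsilon^2}.$$
2. *Let $\delta\le1/16$. An algorithm that sees only $N$ samples from each representative pair, and succeeds with probability at least $1-\delta$, has*
$$N\ge c\,\frac{\kappa H^2}{\epsilon^2}\log\frac K\delta .$$

In this parameter range, part 2 shows that (2) is sharp up to a universal constant whenever $\epsilon\le H/\log(2LH)$. Part 1 shows that Algorithm 1 is minimax optimal among all algorithms, up to logarithms, whenever $K\ge1+(L^2-1)H$. The proof is in Appendix C.

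## 7 Discussion

The plug-in approach does not need the empirical model to be an MDP. With enough samples, every solution of the empirical Bellman equation is accurate, and extrapolation multiplies the sample complexity by $1+(L^2-1)H$. Several questions remain open.

- *Computation at coarse accuracy.* Theorem 1 covers all $\epsilon\le H$. For general $L$, we prove a running time bound at that sample size, up to logarithms, only for $\epsilon\le\sqrt H$.
- *Logarithms and tolerance.* The term $\log^2(2LH)$ is unnecessary in the tabular case (Zurek and Chen, 2026). We do not know whether it is needed in general, or how large $\zeta$ can be.
- *Stochastic games.* Lemma 5 uses that all action gaps have the same sign. An extension to two players needs a substitute for this.

---

## Appendix

**Notations.** Absolute values of vectors and matrices are entrywise, and $E_k=\widehat P_k-P_k$. For $f:\mathcal S\to\mathbb R$, let $\sigma_k(f)$ be its standard deviation under $P_k$, let $\sigma(f)=(\sigma_k(f))_{k\in[K]}$, and let $\operatorname{Var}_{s,a}(f)$ be its variance under $P(s,a)$. Each $\sigma_k$ is a seminorm, $\sigma_k(f)\le\|f\|$, and $|E_kf|\le2\|f\|$.

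A policy $\pi$ and an initial state $s$ define an *occupancy* $\mu$. It acts on functions of state-action pairs by

$$\mu(h)=\mathbb E\Big[\sum_{t\ge0}\gamma^th(s^t,\pi(s^t))\ \Big|\ s^0=s\Big],$$

where transitions always follow the true model $P$. Write $Df(s,a)=f(s)-\gamma P(s,a)f$. Then $\mu(1)=H$, and $\mu(Df)=f(s)$ by telescoping.

We fix

$$\alpha=\frac1{20\sqrt\kappa},\qquad\beta=\frac1{64LH},\qquad x=\frac N{800\kappa}.$$

Thus $4^{-\ell}\le\beta$ and $\zeta=\beta4^{-J}\epsilon$. Since $(L-1)H\le(L-1)H^2$, we also have

$$LH+L(L-1)H^2\le\kappa.\tag{3}$$

## A Sample Complexity for Arbitrary Solvers

### A.1 Concentration and variance

We use Bernstein's inequality in the following form. For fixed $f$, $k$ and $\iota>0$, with probability at least $1-2e^{-\iota}$,

$$|E_kf|\le\sqrt{\frac{2\iota}N}\,\sigma_k(f)+\frac{2\iota}{3N}\|f\|.\tag{4}$$

Call $f$ *atypical for $k$* if $|E_kf|>\alpha\sigma_k(f)+\beta\|f\|$, and *typical for $k$* otherwise.

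**Lemma 1.** *A fixed function is atypical for $k$ with probability at most $2e^{-x}$.*

*Proof.* Take $\iota=x$ in (4). Then $\sqrt{2x/N}=\alpha$, and $2x/(3N)=1/(1200\kappa)\le\beta$ by (3). ∎

**Lemma 2.** *For all $f$ and $(s,a)$,*

$$\Big(\sum_k|\lambda_k(s,a)|\,\sigma_k(f)\Big)^2\le L\operatorname{Var}_{s,a}(f)+4L(L-1)\|f\|^2 .$$

*Proof.* Write $\lambda_k=\lambda_k(s,a)$ and $m=P(s,a)f$. Since $\sigma_k(f)^2\le P_k(f-m)^2$,

$$\sum_k|\lambda_k|\sigma_k(f)^2\le\sum_k\lambda_kP_k(f-m)^2+\sum_k(|\lambda_k|-\lambda_k)P_k(f-m)^2 .$$

The first sum equals $\operatorname{Var}_{s,a}(f)$. The weights in the second are nonnegative and total at most $L-1$, and $(f-m)^2\le4\|f\|^2$. Cauchy–Schwarz with $\sum_k|\lambda_k|\le L$ gives the claim. ∎

**Lemma 3.** *If $\|f\|\le R$, then every occupancy satisfies*

$$\gamma\,\mu\big(|\Lambda|\sigma(f)\big)\le\sqrt{2LHR\,\mu(|Df|)+4L(L-1)H^2R^2}.$$

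*Proof.* At each state-action pair,

$$\gamma\operatorname{Var}(f)\le\gamma Pf^2-(\gamma Pf)^2=-D(f^2)+(Df)(f+\gamma Pf)\le-D(f^2)+2R|Df| .$$

As $\mu(D(f^2))=f(s)^2\ge0$, we get $\gamma\mu(\operatorname{Var}(f))\le2R\mu(|Df|)$. Cauchy–Schwarz gives $\mu(h)^2\le H\mu(h^2)$. Apply this to $h=|\Lambda|\sigma(f)$ and use Lemma 2. ∎

### A.2 Auxiliary MDPs

The Bellman equation of $M_u$ reads $Q_u=r+\gamma\Lambda u+\gamma PV_u$. Equivalently,

$$DV_u=r+\gamma\Lambda u+g_u.\tag{5}$$

**Lemma 4.** *Given $w$, set $u=w-P_{\mathcal K}\widehat V_w$. Alternatively, given $u$, set $w=u+P_{\mathcal K}V_u$. In both cases $\widehat Q_w=Q_u$ and*

$$w-\widehat P_{\mathcal K}\widehat V_w=u-EV_u .$$

*Proof.* In the first case $\widehat Q_w=r+\gamma\Lambda u+\gamma P\widehat V_w$. This is the Bellman equation of $M_u$, whose unique solution is $Q_u$. In the second case $\widehat Q_w=r+\gamma\Lambda u+\gamma PV_u=Q_u$ directly. The identity follows from $\widehat V_w=V_u$. ∎

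We measure a perturbation $y\in\mathbb R^K$ of $M_u$ by

$$\rho_u(y)=\max_\mu\Big\{\gamma\,\mu(|\Lambda||y|)-\tfrac12\mu(g_u)\Big\},$$

where the maximum is over all policies and initial states. The second term allows larger errors along policies that are far from optimal in $M_u$. An optimal policy has $\mu(g_u)=0$, so $0\le\rho_u(y)\le LH\|y\|$.

**Lemma 5** (One-step contraction). *Suppose $\rho_u(v-u)\le R$, and let $f=V_v-V_u$. Then $\|f\|\le R$. Moreover, if $|y_k|\le\alpha\sigma_k(f)+8\beta R$ for all $k$, then $\rho_u(y)\le R/4$.*

*Proof.* By (5), $Df=\gamma\Lambda(v-u)+g_v-g_u$. An occupancy started at $s$ therefore satisfies

$$f(s)=\gamma\mu(\Lambda(v-u))+\mu(g_v)-\mu(g_u).$$

Choosing a policy optimal in $M_v$ gives $f(s)\le R$. Choosing one optimal in $M_u$ gives $f(s)\ge-R$.

Now take any occupancy and put $G=\mu(g_u)$. The negative part $(Df)_-$ is at most $\gamma|\Lambda||v-u|+g_u$, so $\mu((Df)_-)\le R+\frac32G$. Hence

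$$\mu(|Df|)=f(s)+2\mu((Df)_-)\le3(R+G).$$

Lemma 3 and (3) yield

$$\gamma\mu(|\Lambda|\sigma(f))\le\sqrt{6\kappa R(R+G)}\le\sqrt{6\kappa}\,(R+G/2).$$

Since $\alpha\sqrt{6\kappa}\le1/8$ and $8\beta LH=1/8$, we obtain $\gamma\mu(|\Lambda||y|)\le R/4+G/16$. Subtract $G/2$ and maximize over $\mu$. ∎

In particular $\|V_v-V_u\|\le LH\|v-u\|$, so $V_u$ is continuous in $u$.

### A.3 The leave-many-out argument

Let $U=6H^2/\zeta$. Define $Z:\mathbb R^K\to[-U,U]^K$ by letting $Z_k(v)$ be $E_kV_v$ clipped to $[-U,U]$. The clipping is used only in the analysis. The function $Z_k$ depends only on the samples of pair $k$, and

$$|Z_k(v)|\le|E_kV_v|,\qquad|Z_k(v)-Z_k(u)|\le|E_k(V_v-V_u)|.$$

Fix a deterministic scale $R>0$ and put $R_j=4^{-j}R$. Let $[y]_j$ be $y$ rounded down to a multiple of $\beta R_j$.

**Definition 3** (Script). A *script at scale $R$* consists of a length $n\in[J]$, a nonempty set $B\subseteq[K]$, and numbers $z_k^j$ for $k\in B$ and $0\le j\le n$, such that

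$$z_k^0=0,\qquad z_k^{j+1}\in\beta R_j\mathbb Z,\qquad|z_k^{j+1}-z_k^j|\le4R_j\qquad(0\le j<n).$$

Its *run* is the sequence $v^0=0,v^1,\dots,v^n$ given by

$$v_k^{j+1}=\begin{cases}z_k^{j+1},&k\in B,\\ [Z_k(v^j)]_j,&k\notin B.\end{cases}$$

The script is *bad* if, for at least half of the indices $k\in B$, one of the functions $V_{v^j}-V_{v^n}$ with $0\le j<n$ is atypical for $k$.

The collection of scripts is finite and does not depend on the samples.

**Lemma 6.** *Let $\tau=2K(9/\beta)^J\sqrt{2J}\,e^{-x/2}$. If $\tau\le1/2$, the probability that some script at scale $R$ is bad is at most $2J\tau$.*

*Proof.* Fix a script with $|B|=m$ and condition on the samples of all pairs outside $B$. This determines its run. For $k\in B$, consider the event that one of the $n$ functions is atypical for $k$. It now depends only on the samples of pair $k$, so these $m$ events are conditionally independent. By Lemma 1, each has probability at most $2Je^{-x}\le1$. Summing over subsets of $B$ of size at least $m/2$, the script is bad with probability at most $2^m(2Je^{-x})^{m/2}$.

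Given $z_k^j$, there are at most $8/\beta+1\le9/\beta$ choices of $z_k^{j+1}$. So there are at most $JK^m(9/\beta)^{Jm}$ scripts with $|B|=m$. A union bound gives $J\sum_{m\ge1}\tau^m\le2J\tau$. ∎

The next lemma is deterministic. It therefore applies to vectors $u$ that depend on all the samples.

**Lemma 7.** *Let $R\ge\epsilon$. Suppose that no script at scale $R$ is bad and that $\|EV^*\|\le R$. If $\|u-Z(u)\|\le\zeta$ and $\rho_u(u)\le R$, then for all $k$,*

$$|E_k(V^*-V_u)|\le\alpha\,\sigma_k(V^*-V_u)+6\beta R .$$

*Proof.* **Step 1: a corrected iteration.** Set $v^0=0$. For $j=0,\dots,J$ define

$$f_j=V_{v^j}-V_u,\qquad X_j=\{k:|E_kf_j|>\alpha\sigma_k(f_j)+6\beta R_j\},$$

$$v_k^{j+1}=\begin{cases}[u_k]_j,&k\in X_j,\\ [Z_k(v^j)]_j,&k\notin X_j.\end{cases}$$

The lemma asserts that $X_0$ is empty.

For $j\le J$ we have $\zeta\le\beta R_j$. If $k\notin X_j$, then $|v_k^{j+1}-u_k|\le\beta R_j+|E_kf_j|+\zeta$. If $k\in X_j$, then $|v_k^{j+1}-u_k|\le\beta R_j$. In either case

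$$|v_k^{j+1}-u_k|\le\alpha\sigma_k(f_j)+8\beta R_j.\tag{6}$$

Initially $\rho_u(v^0-u)=\rho_u(u)\le R_0$. Induction with Lemma 5 and (6) gives

$$\rho_u(v^j-u)\le R_j,\qquad\|f_j\|\le R_j\qquad(0\le j\le J).\tag{7}$$

**Step 2: the increments are small.** Since $\alpha+8\beta\le1/4$, (6) and (7) give $\|v^{j+1}-u\|\le R_{j+1}$. Also

$$\|u\|\le\zeta+\|EV^*\|+2\|f_0\|\le(3+\beta)R .$$

The triangle inequality now gives $\|v^{j+1}-v^j\|\le4R_j$, both for $j=0$ and for $j\ge1$.

**Step 3: choosing the set to leave out.** Suppose $X_0\ne\emptyset$. Let $q=\lfloor\log_2K\rfloor+1$ and

$$B_i=\bigcup_{j\le i\ell}X_j\qquad(0\le i\le q).$$

We have $|B_0|\ge1$ and $|B_q|\le K<2^q$. So some $i<q$ satisfies $|B_{i+1}|\le2|B_i|$.

Take $n=(i+1)\ell\le J$, $B=B_{i+1}$, and $z_k^j=v_k^j$ for $k\in B$. By Step 2 this is a script. No index outside $B$ lies in any $X_j$ with $j<n$. Its run is therefore exactly $v^0,\dots,v^n$.

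**Step 4: this script is bad.** Let $k\in B_i$, so that $k\in X_j$ for some $j\le n-\ell$. Put $f=V_{v^j}-V_{v^n}=f_j-f_n$. By (7),

$$\|f_n\|\le4^{-\ell}R_j\le\beta R_j,\qquad\|f\|\le2R_j .$$

Consequently

$$|E_kf|\ge|E_kf_j|-2\beta R_j>\alpha\sigma_k(f_j)+4\beta R_j\ge\alpha\sigma_k(f)+3\beta R_j\ge\alpha\sigma_k(f)+\beta\|f\| .$$

So $f$ is atypical for $k$. As $|B_i|\ge|B|/2$, the script is bad, which is a contradiction. ∎

**Lemma 8.** *Under (2), the following holds with probability at least $1-\delta/2$. Every $u$ with $\|u-Z(u)\|\le\zeta$ satisfies*

$$\rho_u(u)\le\epsilon/2\qquad\text{and}\qquad\|V_u-V^*\|\le\epsilon/2 .$$

*Proof.* **The error at $V^*$.** Let $\iota=\log(8K/\delta)$. For large $C$, (2) implies $\iota/N\le\epsilon^2/(512\kappa H^2)$. Apply (4) and use $\epsilon\le H$ and $LH\le\kappa$. With probability at least $1-\delta/4$, for all $k$,

$$|E_kV^*|\le\frac{\epsilon}{16H\sqrt\kappa}\,\sigma_k(V^*)+\frac\epsilon{8LH}.$$

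By (5), $DV^*=r+g_0\ge0$, so $\mu(|DV^*|)=V^*(s)\le H$. Lemma 3 and (3) give $\gamma\mu(|\Lambda|\sigma(V^*))\le2H\sqrt\kappa$. Therefore

$$\|EV^*\|\le\epsilon,\qquad\gamma\mu(|\Lambda||EV^*|)\le\epsilon/4\quad\text{for every }\mu.\tag{8}$$

**The scripts.** Consider the scales $R=2^i\epsilon$ for $0\le i<I$, where $I=\lceil\log_2(4LHU/\epsilon)\rceil$. The largest is at least $2LHU$. We have $\tau\le\delta/(8IJ)$ as soon as

$$\frac x2\ge J\log\frac9\beta+\log\frac{23\,KIJ^{3/2}}\delta.\tag{9}$$

By (1), $J=O(\log(2K)\log(2LH))$ and $I=O(J+\log(H/\epsilon))$. The right side of (9) is thus

$$O\Big(\big(\log^2(2LH)+H^2/\epsilon^2\big)\log(2K/\delta)\Big),$$

and (2) implies (9) for large $C$. By Lemma 6, with probability at least $1-\delta/4$ no script at any of these scales is bad.

**Conclusion.** Assume both events, and let $\|u-Z(u)\|\le\zeta$. Then $\|u\|\le2U$, so $\rho_u(u)\le2LHU$. Suppose $\rho_u(u)>\epsilon/2$. One of the scales then satisfies $R/2<\rho_u(u)\le R$. By Lemma 7,

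$$|u_k|\le\zeta+|E_kV_u|\le|E_kV^*|+y_k,\qquad y_k=\alpha\sigma_k(V^*-V_u)+7\beta R .$$

Lemma 5 with $v=0$ gives $\rho_u(y)\le R/4$. With (8) this yields $\rho_u(u)\le\epsilon/4+R/4\le R/2$, a contradiction. So $\rho_u(u)\le\epsilon/2$, and Lemma 5 with $v=0$ gives $\|V_u-V^*\|\le\epsilon/2$. ∎

### A.4 Proof of Theorem 1

Apply Lemma 8 twice with the same samples: once to $M$, and once to the MDP with the same transitions and reward $r\equiv0$. Both conclusions hold with probability at least $1-\delta$.

Write $V_u^\circ$ for the auxiliary values of the zero-reward MDP. They satisfy $\|V_u-V_u^\circ\|\le H$ and $V^\circ_{tu}=tV_u^\circ$ for $t\ge0$. Note also that if $\|u\|\le U$, then clipping can only bring $EV_u$ closer to $u$. In that case $\|u-EV_u\|\le\zeta$ implies $\|u-Z(u)\|\le\zeta$. The same holds for the zero-reward MDP.

**Existence.** The map $Z$ is continuous and sends $[-U,U]^K$ into itself. By Brouwer's theorem it has a fixed point $u$. Lemma 8 gives $\|V_u\|\le2H$, so $\|EV_u\|\le4H\le U$. The clipping is thus inactive and $u=EV_u$. Lemma 4 turns $u$ into an exact solution.

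**There are no large solutions.** Let $w$ be a $\zeta$-solution. The vector $u$ of Lemma 4 satisfies $\|u-EV_u\|\le\zeta$, and so $\|u-EV_u^\circ\|\le\zeta+2H\le3H$. Suppose $\|u\|>U$, and set $u'=2Hu/\|u\|$. Then $\|u'\|=2H\le U$ and

$$\|u'-EV_{u'}^\circ\|\le6H^2/U=\zeta .$$

Lemma 8 for the zero-reward MDP gives $\|V_{u'}^\circ\|\le\epsilon/2$. Hence $2H=\|u'\|\le\zeta+\epsilon<2H$, which is impossible. So $\|u\|\le U$.

**Accuracy.** Lemma 8 now gives $\rho_u(u)\le\epsilon/2$ and $\|\widehat V_w-V^*\|\le\epsilon/2$. Let $\mu$ be the occupancy of $\widehat\pi$ started at $s$. Since $Q_u=\widehat Q_w$, we have $\mu(g_u)\le H\epsilon_{\rm PS}$. Applying $\mu$ to (5),

$$V^{\widehat\pi}(s)=V_u(s)-\gamma\mu(\Lambda u)-\mu(g_u)\ge V_u(s)-\rho_u(u)-\tfrac32\mu(g_u)\ge V^*(s)-\epsilon-\tfrac32H\epsilon_{\rm PS}.$$

The bound on $Q^{\widehat\pi}$ follows from $Q^*-Q^{\widehat\pi}=\gamma P(V^*-V^{\widehat\pi})$. ∎

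## B Sample Complexity for Value Iteration

In this appendix, put $f_0=\widehat V_{w^0}$ and $f_t=\widehat V_{w^t}-\widehat V_{w^{t-1}}$ for $t\ge1$. Then $\|f_0\|\le1$. All rounding errors lie in $[0,\xi)$, so

$$\|w^{t+1}-w^t-\widehat P_{\mathcal K}f_t\|\le\xi\qquad(t\ge0).\tag{10}$$

**Lemma 9.** *Let $R\ge\zeta/2$ and $h_R(y)=y+y^2/(8R)$. If $\|f_t\|\le2R$ and $f_t$ is typical for every $k$, then*

$$h_R(\|f_{t+1}\|)\le\gamma\,h_R(\|f_t\|)+\frac R{2H}.$$

*Proof.* Fix $(s,a)$ and write $\nu=\operatorname{Var}_{s,a}(f_t)$. Note that $\xi=\beta\zeta/4\le\beta R/2$. By (10), typicality and Lemma 2,

$$|\lambda(s,a)(w^{t+1}-w^t)-P(s,a)f_t|\le\alpha\sqrt{L\nu}+\Big(4\alpha\sqrt{L(L-1)}+\tfrac52L\beta\Big)R .$$

By (3), $\alpha^2L\le1/(400H)$ and $\alpha\sqrt{L(L-1)}\le1/(20H)$. The first term on the right is at most $\nu/(16R)+4\alpha^2LR\le\nu/(16R)+0.01R/H$. The second is at most $0.24R/H$. Their sum is thus at most

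$$e:=\frac\nu{16R}+\frac R{4H}\le\frac R2 .$$

Given $s$, suppose first that $f_{t+1}(s)\ge0$. Choose $a$ greedy for $w^{t+1}$ and put $f=f_t$. Otherwise choose $a$ greedy for $w^t$ and put $f=-f_t$. In both cases $|f_{t+1}(s)|\le\gamma(m+e)$, where $m=P(s,a)f$.

The function $h_R$ is convex, vanishes at $0$, increases on $[0,\infty)$, and has derivative at most $2$ on $(-\infty,4R]$. Therefore

$$h_R(|f_{t+1}(s)|)\le\gamma h_R(m+e)\le\gamma\big(h_R(m)+2e\big).$$

Finally,

$$h_R(m)=P(s,a)h_R(f)-\frac\nu{8R}\le h_R(\|f_t\|)-\frac\nu{8R},$$

and the variance term cancels the one in $2e$. ∎

**Proof of Theorem 2.** Fix $k$ and a sequence $z^0=0,z^1,\dots,z^T$ in $\xi\mathbb Z$ whose increments have absolute value at most $3$. Run the iteration with coordinate $k$ forced to follow this sequence. The resulting functions $f_0,\dots,f_T$ are independent of the samples of pair $k$.

There are at most $(7/\xi)^T$ such sequences. By Lemma 1, the resulting functions are typical for $k$, for all $k$ and all sequences, except with probability $2K(T+1)(7/\xi)^Te^{-x}$. Since $\zeta\le\beta$, we have $T\log(7/\xi)=O(H\log^2(1/\zeta))$. The assumptions on $N$ therefore make this probability at most $\delta$. Assume from now on that all these functions are typical.

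Suppose the actual iteration has $\|f_i\|\le2$ for all $i<t$, where $t\le T$. By (10), the increments of $w^0,\dots,w^t$ are at most $3$. For each $k$, the actual iteration then agrees up to time $t$ with one of the forced runs. Hence $f_t$ is typical for every $k$.

We have $h_1(\|f_0\|)\le9/8$. Induction with Lemma 9 at $R=1$ now shows that $\|f_t\|\le h_1(\|f_t\|)\le9/8$, and that $f_t$ is typical for every $k$, for all $t\le T$.

Next suppose $\|f_{t_0}\|\le R$ with $R\ge\zeta/2$. Induction with Lemma 9 gives

$$\|f_t\|\le h_R(\|f_t\|)\le\frac R2+\frac{5R}8\gamma^{t-t_0}\qquad(t_0\le t\le T).$$

Since $\gamma^H\le\exp(-1)$, the right side is at most $3R/4$ after $\lceil H\rceil$ steps. Start from $R=1$ and repeat $\lceil\log_{4/3}(2/\zeta)\rceil$ times. This gives $\|f_T\|\le\zeta/2$, and so

$$\|w^T-\widehat P_{\mathcal K}\widehat V_{w^T}\|\le\xi+\|f_T\|\le\zeta .$$

The statement about the greedy policy follows from Theorem 1. ∎

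## C Lower Bounds

Set

$$p=\frac1{2H},\qquad A=\frac{L+1}2,\qquad A'=\frac{L-1}4,\qquad\bar p=\frac{A'+p}A,\qquad\Delta=\frac{64\epsilon}{H^2}.$$

Then $A-2A'=1$ and $A+2A'=L$. The assumptions of Theorem 3 give $p\le1/4$ and $\Delta\le p/2$. It follows that $\Delta/A\le\frac12\min\{\bar p,1-\bar p\}$. Moreover,

$$A^2\bar p(1-\bar p)=A'(A'+1)+p(1-p)\ge\frac{L^2-1}{16}+\frac1{4H}\ge\frac\kappa{16H^2}.\tag{11}$$

**Definition 4** (Hard instance of size $m$). The unknown parameter is $\theta\in\{\pm1\}^m$, and the action set is $\{\pm1\}^m$. There is a state $s_+$ with reward $1$, a state $s_-$ with reward $0$, and $2m+2$ *probe* states with reward $0$. Every state-action pair moves to $s_-$ with some *exit probability*, and to $s_+$ otherwise.

The probes are indexed by $+$, $-$ and $(j,b)\in[m]\times\{\pm1\}$. Under every action, probe $k$ has the unit vector $e_k$ as its feature. The exit probabilities are $0$ for probe $+$, $1$ for probe $-$, and $\bar p-b\theta_j\Delta/A$ for probe $(j,b)$. The probes, each with one fixed action, are the representative pairs. The remaining features are

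$$\phi(s_-,a)=e_-,\qquad\phi(s_+,a)=\frac Am\sum_{j=1}^me_{(j,a_j)}-A'e_+-A'e_- .$$

The features do not depend on $\theta$ and satisfy Assumption 1 with constant $L$. By linearity, $s_-$ is absorbing, and $(s_+,a)$ has exit probability

$$p_a=p-\Delta\langle a,\theta\rangle/m\in[p/2,\,3p/2].$$

So the model is a valid MDP.

**Lemma 10.** *Suppose the action of a policy at $s_+$ differs from $\theta$ in a fraction $\omega$ of its coordinates. Then the policy loses at least $16\epsilon\omega$ at $s_+$.*

*Proof.* Playing $a$ at $s_+$ has value $W_a=(1-\gamma+\gamma p_a)^{-1}\ge H/2$. Therefore

$$W_\theta-W_a=\gamma(p_a-p_\theta)W_\theta W_a\ge\tfrac12\cdot2\Delta\omega\cdot H^2/4=16\epsilon\omega.\qquad∎$$

**Lemma 11.** *Let $\theta^j$ be $\theta$ with coordinate $j$ flipped. For any query, the Kullback–Leibler divergences between its answers under $\theta$ and under $\theta^j$ sum over $j$ to at most $256\Delta^2H^2/\min\{\kappa,mH\}$. For a query at a probe, they sum to at most $256\Delta^2H^2/\kappa$.*

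*Proof.* Bernoulli laws satisfy $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$.

Probe $(j,b)$ is affected only by $\theta_j$. Its divergence is at most $16\Delta^2/(A^2\bar p(1-\bar p))$, which is at most $256\Delta^2H^2/\kappa$ by (11).

At $s_+$, each flip changes the exit probability by $2\Delta/m$, and $y'(1-y')\ge1/(8H)$. The sum over $j$ is at most $32\Delta^2H/m$.

All other queries have laws that do not depend on $\theta$. ∎

**Proof of Theorem 3.** In both parts we pad the instance to exactly $K$ representative pairs. The extra probes have new unit features and move to an absorbing zero-reward state.

*Part 1.* Take $m=\lfloor(K-2)/2\rfloor\ge K/5$ and draw $\theta$ uniformly. By Lemma 10, success implies $\omega\le1/16$. Hence $\mathbb E\omega\le1/16+1/4=5/16$.

Let $\mathbb P_\theta$ be the law of the transcript and the output. Let $\overline{\mathrm{TV}}$ and $\overline{\mathrm{KL}}$ be the total variation distance and the divergence between $\mathbb P_\theta$ and $\mathbb P_{\theta^j}$, averaged over $\theta$ and $j$. The probabilities of getting coordinate $j$ wrong under $\theta$ and under $\theta^j$ sum to at least one minus their total variation distance. So $\mathbb E\omega\ge\frac12(1-\overline{\mathrm{TV}})$, which gives $\overline{\mathrm{TV}}\ge3/8$. The inequalities of Pinsker and Jensen give $\overline{\mathrm{KL}}\ge2(3/8)^2>1/4$.

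The chain rule for divergence and Lemma 11 give

$$\overline{\mathrm{KL}}\le\frac nm\cdot\frac{256\Delta^2H^2}{\min\{\kappa,mH\}}.$$

Substituting the value of $\Delta$ yields $n\ge2^{-22}\,m\min\{\kappa,mH\}H^2/\epsilon^2$.

*Part 2.* Take $m'=\lfloor K/4\rfloor$ disjoint copies of the instance of size $1$, with disjoint feature coordinates and independent uniform signs. By Lemma 10, an $\epsilon$-optimal policy identifies every sign.

In one copy, only two probes are informative. By Lemma 11, the divergence between the two laws of its data is at most $\chi=512N\Delta^2H^2/\kappa$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\chi}$. The Bayes error of one copy is thus $\eta\ge\frac14e^{-\chi}$.

The posterior factorizes over the copies, so the probability of identifying all signs is at most $(1-\eta)^{m'}$. Success with probability $1-\delta$ requires $m'\eta\le-\log(1-\delta)\le2\delta$. Hence $\chi\ge\log y$, where $y=m'/(8\delta)\ge2$. Since $K/\delta\le64y\le y^7$, we conclude that

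$$N\ge\frac{\kappa H^2}{7\cdot2^{21}\,\epsilon^2}\log\frac K\delta.\qquad∎$$
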